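# Tight Bounds on the Damping of Oscillations by Constant Momentum Parameters in Strongly Convex Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krivovichev and Sergeeva observed that a second momentum parameter damps the oscillations of the heavy ball method. This paper determines, up to absolute constants, how far this effect can be taken by gradient methods that have constant scalar coefficients and start at rest. Oscillation is measured by the total variation of the objective over the gradient evaluation points, divided by the initial gap. On smooth strongly convex functions with condition number $\kappa$, and for $100\sqrt\kappa\le N\le\kappa$, the least worst-case variation of an $(n+1)$-step method with convergence rate $(N-1)/(N+1)$ has order

$$\min_{1\le j\le n}\Big(1+\frac{j}{\ln(4N^2/\kappa)}\Big)\Big(\frac{\kappa}{N}\Big)^{1/(2j)} .$$

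At the accelerated rate $N=100\sqrt\kappa$, this order is $\kappa^{1/4}$ for the two-step method, $n\kappa^{1/(4n)}$ for $n\le\ln\kappa$, and $\ln\kappa$ for any larger or unbounded memory. The lower bound already holds for quadratic functions of one variable. The upper bound is attained by an explicit tuning of aggregated momentum on all smooth strongly convex functions, in every dimension.

**Keywords:** convex optimization; heavy ball method; aggregated momentum; non-monotonic convergence; lower bounds

## 1. Introduction

Large convex problems in machine learning, control and linear algebra are commonly solved by gradient methods with momentum. Polyak's heavy ball method (HBM) [1] on quadratic functions, and Nesterov's method [2] on smooth strongly convex functions, reduce the number of iterations per digit from order $\kappa$ to order $\sqrt\kappa$. In exchange, the objective rises and falls many times along the trajectory.

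O'Donoghue and Candès [3] analyzed these oscillations and suppressed them by restarts. Danilova et al. [4] studied the peak effect of the HBM, and Mohammadi et al. [5] bounded the transient growth of accelerated methods. Attouch et al. [6] used Hessian-driven damping to attenuate oscillations. Gupta et al. [7] estimated the path length of gradient methods, and Romano et al. [8] estimated the second-order variation of momentum iterates.

Lessard et al. [9] considered a two-step method with two momentum parameters. For this family, Mohammadi et al. [10] obtained trade-offs between the rate and noise amplification. Pasechnyuk-Vilensky and Takáč [11] found leading constants of its worst-case rate and showed that acceleration beyond quadratics requires the second parameter to be asymptotically at least $1/2$. Krivovichev and Sergeeva [12] argued, from a differential equation and from experiments, that the role of this parameter is to damp oscillations. With the same aim, Lucas et al. [13] proposed aggregated momentum, which combines several velocities with geometrically spaced time scales. Danilova [14] proved convergence guarantees for that method.

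These works leave open how much oscillation must remain at a given convergence rate, and how much each further momentum term can remove. The present paper answers both questions for methods with constant scalar coefficients started at rest. Oscillation is measured by the total variation of the objective over the gradient evaluation points. Theorem 1 is a lower bound for every memory length, including infinite memory. Theorem 4 matches it on the whole class of smooth strongly convex functions, for rates $(N-1)/(N+1)$ with $100\sqrt\kappa\le N\le\kappa$. We are not aware of earlier matching bounds for this quantity, even for the two-step method.

The lower bound starts from the gain-margin view of optimization methods [15,16] and from Bode's principle that gain slope is tied to phase [17]. It also uses the classical rank property of Loewner matrices [18]. The method in the upper bound is that of [13] with separate step sizes. What is new there is the tuning and its analysis, in particular an estimate of the variation for non-quadratic functions.

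Section 2 contains the bounds and their proofs. Section 3 applies them to the two-step method and other special cases. Section 4 gives conclusions.

## 2. Analysis of Stationary Methods

Let $\mathcal F^{1,1}_{l,L}$, $0<l<L$, be the class of $l$-strongly convex functions with $L$-Lipschitz gradient, in any dimension $d$, and let $\kappa=L/l$. We consider the problem

$$f(x)\to\min_{x\in\mathbb R^d},\tag{1}$$

with minimizer $x^*$ and minimum $f^*$. The two-step method of [9,12], started from $x^{-1}=x^0$, is

$$x^{k+1}=x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1}),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}).\tag{2}$$

More generally, a *stationary method* is a recurrence

$$y^{k+1}=y^k-\sum_{i=0}^k\alpha_{k-i}\nabla f(y^i),\tag{3}$$

where the real numbers $\alpha_i$ may depend on $l$ and $L$. It has *memory at most $n$* if the series $K(w)=\sum_i\alpha_iw^i$ is a quotient of polynomials of degree at most $n$. For $n=\infty$, no restriction is imposed.

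The points $y^k$ of (2) satisfy (3) with $K(w)=h(1+\beta_2-\beta_2w)/(1-\beta_1w)$, so (2) has memory at most one. In the same way, memory $n$ covers every $(n+1)$-step scheme

$$x^{k+1}=\sum_{i=0}^np_ix^{k-i}-h\nabla f(y^k),\qquad y^k=\sum_{i=0}^np_i'x^{k-i},\qquad \sum_i p_i=\sum_i p_i'=1,$$

started from $x^{-n}=\dots=x^0$.

A method *has rate $\rho$* on $f$ if $\limsup_k|y^k-x^*|^{1/k}\le\rho$ for all $y^0$. We write $\rho=(N-1)/(N+1)$. On quadratics, optimally tuned gradient descent has $N=\kappa$, and the optimally tuned HBM has $N=\sqrt\kappa$.

For $y^0\ne x^*$, the *variation* of a trajectory is

$$V(f,y^0)=\frac{1}{f(y^0)-f^*}\sum_{k\ge0}\big|f(y^{k+1})-f(y^k)\big| .\tag{4}$$

A trajectory converging to $x^*$ has variation at least one, with equality exactly when the objective never increases. For $\sqrt\kappa\le N\le\kappa$, put

$$S=\frac\kappa N,\qquad D=\ln\frac{4N^2}{\kappa},\qquad \Phi_n=\min_{j\in\mathbb N,\ 1\le j\le n}\Big(1+\frac jD\Big)S^{1/(2j)}.\tag{5}$$

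Here $S\ge1$ is the speed-up over gradient descent, and $D>1$ measures the loss relative to the HBM. The letters $c,C$, with or without indices, denote positive absolute constants.

### 2.1. Lower Bound on the Variation

Let $f_\lambda(x)=\lambda x^2/2$ for $x\in\mathbb R$.

**Theorem 1.** *Let $1\le n\le\infty$ and $\sqrt\kappa\le N\le\kappa$. If a method (3) with memory at most $n$ has rate $\rho=(N-1)/(N+1)$ on $f_\lambda$ for all $\lambda\in[l,L]$, then*

$$V:=\sup_{\lambda\in[l,L]}V(f_\lambda,1)\ge c\,\Phi_n .$$

Besides the Poisson formula, the proof uses three classical facts [19,20].

- *Harnack's inequality.* In a disc or half-plane, the values of a positive harmonic function at two points with pseudo-hyperbolic distance $t$ differ by a factor of at most $(1+t)/(1-t)$.
- *Carathéodory's lemma.* If $\sum_k p_kw^k$ has positive real part in the unit disc, then $|p_k|\le2\operatorname{Re}p_0$ for $k\ge1$.
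- *Lindelöf's principle.* A harmonic function in a sector that is bounded below, and has nonnegative boundary values except possibly at $0$ and $\infty$, is nonnegative.

**Proof of Theorem 1.** We may assume that $V<\infty$.

**(1) An analytic function attached to the method.** Let $y_\lambda^k$ be the iterates for $f_\lambda$ with $y^0=1$. The series $Y_\lambda(w)=\sum_ky_\lambda^kw^k$ converges for $|w|<1/\rho$, and (3) gives

$$Y_\lambda\Psi_\lambda=1,\qquad \Psi_\lambda(w)=1-w+\lambda wK(w).$$

Hence $K$ extends meromorphically to this disc, and no $\Psi_\lambda$ with $\lambda\in[l,L]$ vanishes there. For $r>0$,

$$\Psi_l+r\Psi_L=(1+r)\Psi_{\lambda(r)},\qquad\lambda(r)=\frac{l+rL}{1+r}.\tag{6}$$

Thus $\mathcal H=\Psi_l/\Psi_L$, which equals $1/\kappa$ at the poles of $K$, is holomorphic in the disc and omits $(-\infty,0]$. It is positive on the real diameter, with $\mathcal H(0)=1$ and $\mathcal H(1)=1/\kappa$.

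The function $F=\mathcal H^{1/2}$ has positive real part. The pseudo-hyperbolic distance between $\rho$ and $1$ in the disc is $\rho/(1+\rho+\rho^2)\le1/3$. Harnack's inequality therefore gives $\mathcal H(\rho)\le4/\kappa$.

For $\operatorname{Re}s>0$, put $w=(1-s)/(1+s)$ and

$$H(s)=\mathcal H(w),\qquad G(s)=\frac{s^2}{H(s)},\qquad Z(s)=\frac{H(s)}s,\qquad u(s)=2\arg s-\arg H(s).$$

In the quadrant $0<\arg s<\pi/2$, the function $u$ is bounded and harmonic. It vanishes on the real axis, and its boundary values on the imaginary axis are nonnegative because $|\arg H|<\pi$. The Poisson formula in the variable $s^2$ gives a bounded $\varphi\ge0$ such that

$$u(s)=\int_0^\infty\frac{\operatorname{Im}s^2}{|s^2+t|^2}\,\varphi(t)\,dt\ge0 .$$

For real $s>0$, let $\delta(s)=sG'(s)/G(s)$. By the Cauchy–Riemann equations, this is the derivative of $u$ with respect to $\arg s$. Consequently,

$$\delta(s)=\int_0^\infty\frac{2s^2\varphi(t)}{(s^2+t)^2}\,dt\ \ge\ \int_0^\infty\frac{s^2\varphi(t)}{s^4+t^2}\,dt=u(se^{i\pi/4}).\tag{7}$$

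In particular, $G$ is nondecreasing on $(0,\infty)$. Since $G(1)=1$, $H(1/N)\le4/\kappa$ and $Z=s/G$, we have

$$\int_{1/N}^1\delta(s)\frac{ds}s\le D,\qquad Z(1/N)\le\frac4S,\qquad Z(1)=1,\qquad \frac{Z(t)}{Z(s)}\le\frac ts\quad(0<s\le t).\tag{8}$$

Also, $s\le Z(s)$ and $H(s)\le Z(s)$ for $0<s\le1$.

**(2) The variation controls the phase.** For $r>0$, define

$$\eta_k=\frac{r(\kappa-1)}{(1+r)(1+\kappa r)}\,y^k_{\lambda(r)} .$$

The factor is at most one, so $\sum_k|\eta_{k+1}^2-\eta_k^2|\le V$. From (6) and the identity $(L-l)(1-w)=L\Psi_l-l\Psi_L$, we obtain

$$\sum_{k\ge1}(\eta_{k-1}-\eta_k)w^k=\frac r{\mathcal H(w)+r}-\frac r{1+r}.\tag{9}$$

Moreover,

$$\frac r{\mathcal H+r}=\frac{\sqrt r}{2i}\Big(\frac1{F-i\sqrt r}-\frac1{F+i\sqrt r}\Big).$$

Both fractions in the bracket have positive real part, equal to $1/(1+r)$ at the origin. Carathéodory's lemma gives $|\eta_{k-1}-\eta_k|\le2\sqrt r$.

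Let $|s|\le1$ and $\arg s=\pi/2-\varepsilon$, where $0<\varepsilon\le1/10$. For the corresponding $w$, put $J=\lceil1/|1-w|\rceil$. Since

$$\frac{1-|w|^2}{|1-w|}=\frac{2\sin\varepsilon}{|1+s|}\ge\sin\varepsilon,$$

we have $|w|^J\le e^{-(\sin\varepsilon)/2}\le1-\varepsilon/4$.

On the block of indices $pJ,\dots,(p+1)J$, let $V_p$ be the total variation of $\eta_k^2$, and let $o_p=\max\eta_k-\min\eta_k$. If $\eta_k$ does not change sign on the block, then $o_p^2\le V_p$. Otherwise, some term has $|\eta_k|\le\sqrt r$, so $\max\eta_k^2\le V_p+r$. In both cases,

$$o_p\le2\sqrt{V_p}+2\sqrt r .$$

By Abel summation, the terms of (9) with $pJ<k\le(p+1)J$ have a sum of modulus at most

$$o_p|w|^{pJ}\big(1+(J-1)|1-w|\big)\le2o_p|w|^{pJ}.$$

Since $\sum_pV_p\le V$, the Cauchy–Schwarz inequality bounds the whole series by $8\sqrt{V/\varepsilon}+16\sqrt r/\varepsilon$.

Now choose $r=|H(s)|$ and put $\psi=\pi-|\arg H(s)|$. Then $|H(s)+r|=2r\sin(\psi/2)\le r\psi$, and (9) yields

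$$\frac1\psi\le1+8\sqrt{\frac V\varepsilon}+\frac{16\sqrt r}\varepsilon.\tag{10}$$

Fix $\varepsilon=96^{-2}/V$ and $r_0=192^{-2}$. If $r\le r_0$, each term on the right is at most $1/(12\varepsilon)$, so $\psi\ge4\varepsilon$. Thus $u(s)\ge2\varepsilon$ at all points of the ray $\arg s=\pi/2-\varepsilon$ where $|s|\le1$ and $|H(s)|\le r_0$.

**(3) The bound for arbitrary memory.** In the sector $0<\arg s<\pi/2-\varepsilon$, consider the harmonic function

$$\frac{u(s)}{2\varepsilon}+\sqrt2\operatorname{Re}s^{1/2}+\sqrt2\operatorname{Re}\Big(\frac{H(s)}{r_0}\Big)^{1/4}-\frac{\arg s}{\pi/2-\varepsilon}.$$

Its first three terms are nonnegative. By step (2), at every point of the upper ray one of them is at least one. Lindelöf's principle shows that the function is nonnegative in the sector.

Evaluate it at $se^{i\pi/4}$ with $s>0$. The pseudo-hyperbolic distance from this point to $s$ in the right half-plane is $\tan(\pi/8)<1/2$. Harnack's inequality for $\operatorname{Re}H^{1/4}$, together with (7), gives

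$$\frac{\delta(s)}{2\varepsilon}\ge\frac12-\sqrt{2s}-3\sqrt2\Big(\frac{H(s)}{r_0}\Big)^{1/4}.$$

Hence there is an absolute constant $c_1\in(0,1)$ such that

$$\delta(s)\ge\theta:=\frac{c_1}V\qquad\text{whenever }0<s\le1\text{ and }Z(s)\le c_1.\tag{11}$$

For $4/S\le z\le1$, let $s(z)$ be the least $s\ge1/N$ with $Z(s)=z$. By (8), it exists and is at most one. We have $Z\le z$ on $[1/N,s(z)]$, and $s(z')/s(z)\ge z'/z$ for $z'\ge z$.

If $4/S\le c_1$, integrating (11) over $[1/N,s(c_1)]$ and using (8) gives $\theta\ln(c_1S/4)\le D$. Otherwise $S$ is bounded by an absolute constant. Since $V,D\ge1$, in either case

$$V\ge c\Big(1+\frac{\ln S}D\Big).\tag{12}$$

**(4) Reduction of the degree.** Let $n<\infty$. The function $\mathcal H$ is rational of degree at most $n+1$ and has no zeros or poles in the closed unit disc. Inserting cancelling factors if necessary, we can write

$$H(s)=\mathrm{const}\cdot\prod_{i=1}^{n+1}\frac{s+a_i}{s+b_i},\qquad\operatorname{Re}a_i>0,\quad\operatorname{Re}b_i>0,$$

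with $|a_1|\le|a_2|\le\cdots$ and $|b_1|\ge|b_2|\ge\cdots$.

If $\operatorname{Re}a>0$, then $|s+a|$ increases and $|1+a/s|$ decreases on $s>0$. Apply this to the two expressions

$$Z(s)=\mathrm{const}\cdot\frac{|1+a_1/s|\prod_{i\ge2}|s+a_i|}{\prod_i|s+b_i|}=\mathrm{const}\cdot\frac{\prod_i|1+a_i/s|}{|s+b_1|\prod_{i\ge2}|1+b_i/s|}.$$

Comparing the first with its value at $1/N$ and the second with its value at $1$, we obtain

$$\Big(1+\frac{|b_2|}s\Big)^{-n}\le Z(s)\le\frac4S\Big(1+\frac s{|a_2|}\Big)^n,\qquad \frac1N\le s\le1.\tag{13}$$

Put

$$M=16/\theta,\qquad z_-=2^{n+2}M/S,\qquad z_+=2^{-n}/M.$$

Assume for now that $z_-\le z_+$, and let $s_\pm=s(z_\pm)$. By (13), $s(2^{n+2}/S)\ge|a_2|$ and $s(2^{-n})\le|b_2|$. Therefore

$$s_-\ge M|a_2|,\qquad s_+\le|b_2|/M .$$

Since $z_+\le c_1$, we also have $\delta\ge\theta$ on $[s_-,s_+]$. On this interval, define

$$\Lambda(s)=\ln(1+a_1/s)+\ln(1+a_2/s)-\ln(1+s/b_1)-\ln(1+s/b_2).$$

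Both $|\Lambda(s)|$ and $|s\Lambda'(s)|$ are at most $4/(M-1)\le\theta/2$. The function

$$\widetilde G=Ge^{\Lambda}=\mathrm{const}\cdot\prod_{i=3}^{n+1}\frac{s+b_i}{s+a_i}$$

has degree at most $n-1$. Its coefficients may be complex.

**(5) A rank argument.** Take any $n$ points $s_1<\dots<s_n$ in $[s_-,s_+]$. Their Loewner matrix has off-diagonal entries $(\widetilde G(s_i)-\widetilde G(s_j))/(s_i-s_j)$ and diagonal entries $\widetilde G'(s_i)$. This matrix is singular. Indeed, if $\widetilde G=P/Q$ with degrees at most $n-1$, then $(P(s)Q(t)-P(t)Q(s))/(s-t)$ has degree at most $n-2$ in $s$, and it is zero when $n=1$.

Put $\Gamma_i=\ln G(s_i)+\Lambda(s_i)$, and multiply row $i$ and column $i$ by $\sqrt{s_i}\,e^{-\Gamma_i/2}$. The resulting singular matrix has entries

$$\mathcal L_{ii}=\delta(s_i)+s_i\Lambda'(s_i),\qquad \mathcal L_{ij}=\frac{\sinh\frac12(\Gamma_j-\Gamma_i)}{\sinh\frac12\ln(s_j/s_i)} .$$

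In particular, $|\mathcal L_{ii}|\ge\theta/2$. For $s\le t$, let

$$\omega(s,t)=1+\theta^{-1}\min\Big\{1,\ln\frac{G(t)}{G(s)}\Big\}.$$

Then $\omega(s,t')\le\omega(s,t)\,\omega(t,t')$ for $s\le t\le t'$. For real $\Delta\ge0$ and complex $\xi$ with $|\xi|\le\theta$,

$$2\Big|\sinh\frac{\Delta+\xi}2\Big|\le e^{\Delta/2}\Big(|e^{\xi/2}-e^{-\xi/2}|+|e^{-\xi/2}|(1-e^{-\Delta})\Big)\le2e^{\Delta/2}\big(\theta+\min\{1,\Delta\}\big).$$

Using $Z=s/G$, we conclude that

$$|\mathcal L_{ij}|\le4\theta\,\omega(s_i,s_j)\sqrt{Z(s_i)/Z(s_j)}\qquad\text{if }s_j\ge2s_i.\tag{14}$$

Now choose the points successively. Let $s_1=s_-$, and let $s_{i+1}$ be the least $t\in(s_i,s_+]$ with

$$Z(t)=400\,\omega(s_i,t)^2Z(s_i),$$

as long as such a point exists. By (8), $s_{i+1}\ge400s_i$.

If $n$ points were obtained, (14) would give $|\mathcal L_{ij}|\le4\theta\cdot20^{-|i-j|}$ for $i\ne j$. Every off-diagonal row sum would then be at most $8\theta/19<\theta/2$. The matrix would be strictly diagonally dominant, contradicting its singularity. For $n=1$, this shows that the assumption $z_-\le z_+$ is impossible.

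For $n\ge2$, the construction stops at some $s_p$ with $p\le n-1$. Put $s_{p+1}=s_+$. By continuity, $Z(s_+)\le400\,\omega(s_p,s_+)^2Z(s_p)$, so

$$\frac{z_+}{z_-}\le\prod_{i=1}^p400\,\omega(s_i,s_{i+1})^2 .$$

By (8), the numbers $\ln(G(s_{i+1})/G(s_i))$ have sum at most $D$. Pad them with zeros to $n-1$ terms and apply the arithmetic–geometric mean inequality. With $\chi=\min\{1,D/n\}$, this gives

$$\frac{z_+}{z_-}\le\big[20(1+2\chi/\theta)\big]^{2(n-1)}.$$

This inequality also holds when $z_->z_+$, so it holds in all cases. Finally, $S=4^{n+1}M^2z_+/z_-$, and $n\chi\ge1$ implies $M\le8n(1+2\chi/\theta)$. Hence

$$S^{1/(2n)}\le C_1(1+\chi V).\tag{15}$$

**(6) Conclusion.** If $n<\infty$ and $S^{1/(2n)}\ge2C_1$, then (15) gives

$$V\ge\frac{S^{1/(2n)}}{2C_1\chi}\ge\frac{\Phi_n}{4C_1}.$$

Otherwise, take $j=\min\{n,1+\lfloor\ln S\rfloor\}$ in (5). Then $S^{1/(2j)}\le\max\{2C_1,\sqrt e\}$, so $\Phi_n\le C(1+\ln S/D)$, and (12) completes the proof. □

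### 2.2. Convergence Rate of a Method with Several Momenta

For the upper bound we use aggregated momentum [13] in the form

$$m_j^k=\Big(1-\frac1{\tau_j}\Big)m_j^{k-1}+\frac1{\tau_j}\nabla f(y^k),\qquad y^{k+1}=y^k-\sum_{j=0}^nh_jm_j^k,\qquad m_j^{-1}=0.\tag{16}$$

Given an integer $n\ge1$ and numbers $R\ge2$ and $\nu>1$, put $\gamma=1-1/\nu$ and

$$\tau_j=\lceil(\nu R)^j\rceil,\qquad h_0=\frac1L,\qquad h_j=\frac{\gamma\tau_j}{2L\nu^j}\quad(1\le j<n),\qquad h_n=\frac{\tau_n}{2L\nu^n}.\tag{17}$$

Since $\tau_0=1$, the vector $m_0^k$ is the current gradient. With $q_j=1-1/\tau_j$, we have $K(w)=\sum_j(h_j/\tau_j)/(1-q_jw)$, so the memory is at most $n$.

**Theorem 2.** *Let $T=4\kappa R^{-n}+12(\nu R)^n$. For every $f\in\mathcal F^{1,1}_{l,L}$ and every $y^0$, method (16), (17) satisfies*

$$f(y^k)-f^*\le2(T+1)\Big(\frac T{T+1}\Big)^k\big(f(y^0)-f^*\big).$$

In this proof and the next, we normalize $L=1$, $x^*=0$ and $f^*=0$. We write $f_k=f(y^k)$ and $g^k=\nabla f(y^k)$. We use the inequality [2, Theorem 2.1.5]

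$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12|\nabla f(x)-\nabla f(y)|^2,\tag{18}$$

which in particular gives $|g^k|^2\le2f_k$.

For $j\ge1$, (17) gives $q_j\ge1/2$ and $\sum_{i\ge j}h_i/\tau_i=\nu^{-j}/2$. Also $(\nu R)^j\le\tau_j\le2(\nu R)^j$. It follows that $h_n\ge R^n/2$ and, for $0\le j\le n$,

$$\frac\gamma2R^j\le h_j\le R^j,\qquad\sum_{i\le j}h_i\le2R^j,\qquad\tau_j\sum_{i\ge j}\frac{h_i}{\tau_i}\le2R^j,\qquad\frac{\tau_i}{\tau_j}\le2^{1+i-j}\quad(i<j).\tag{19}$$

**Proof of Theorem 2.** **(1) Energy.** Define

$$E_k=f_k+\sum_{j=1}^n\frac{h_j\tau_j}{2q_j}|m_j^k|^2,\qquad Q_k=\sum_{j=0}^nh_j|m_j^k|^2 .$$

For $k\ge1$, (18) and (16) give

$$f_k-f_{k-1}\le-\tfrac12|g^k|^2-\tfrac12|g^{k-1}|^2-\sum_{j\ge1}h_j\langle g^k,m_j^{k-1}\rangle .$$

Squaring the recurrence for $m_j^k$ gives, for $j\ge1$,

$$\frac{h_j\tau_j}{2q_j}\big(|m_j^k|^2-|m_j^{k-1}|^2\big)=-\frac{1+q_j}{2q_j}h_j|m_j^{k-1}|^2+h_j\langle g^k,m_j^{k-1}\rangle+\frac{h_j}{2q_j\tau_j}|g^k|^2 .$$

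The last coefficients have sum at most $1/2$. Adding these relations yields $E_k\le E_{k-1}-Q_{k-1}/2$. The same coefficient bound gives $E_0\le f_0+|g^0|^2/2$. Hence

$$E_0\le2f_0,\qquad\sum_{i\ge k}Q_i\le2E_k.\tag{20}$$

**(2) Summability of the energy.** Put $\bar h=\sum_{j=0}^nh_j$ and

$$z^k=y^k-\sum_{j=0}^nh_j\tau_jm_j^k,\qquad X_k=\frac{|z^k|^2}{2\bar h}-\frac12\sum_{j=0}^nh_j\tau_j^2|m_j^k|^2 .$$

The relation $(\tau_j-1)m_j^{k-1}=\tau_jm_j^k-g^k$ implies $z^k-z^{k-1}=-\bar hg^k$. Squaring the same relation and using convexity, we get

$$X_k-X_{k-1}=-\langle g^k,y^k\rangle+\sum_{j=0}^nh_j\big(\tau_j-\tfrac12\big)|m_j^{k-1}|^2\le-f_k+\tau_nQ_{k-1}.$$

By (20), $m_j^k\to0$, so $\liminf_kX_k\ge0$. Summation gives $\sum_{i>k}f_i\le X_k+2\tau_nE_k$. By the Cauchy–Schwarz inequality and $|y^k|^2\le2\kappa f_k$,

$$X_k\le\frac{|y^k|^2}{\bar h}+\sum_{j=0}^nh_j\tau_j^2|m_j^k|^2\le\Big(\frac{2\kappa}{\bar h}+2\tau_n\Big)E_k .$$

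Since $E_i\le f_i+\tau_nQ_i$, we obtain

$$\sum_{i>k}E_i\le\Big(\frac{2\kappa}{\bar h}+6\tau_n\Big)E_k\le TE_k .$$

Thus the tails $\sum_{i\ge k}E_i$ contract by the factor $T/(T+1)$ at each step, and the first tail is at most $(T+1)E_0$. This proves the stated bound for $E_k$, and hence for $f_k$. □

### 2.3. Analysis of the Variation

A non-quadratic problem does not split into independent modes. Instead, convexity allows us to compare the increases of $f$ over time intervals of lengths $\tau_j$ and $\tau_{j+1}$. The error of each comparison is bounded by the energy dissipated by the corresponding momenta.

**Theorem 3.** *For every $f\in\mathcal F^{1,1}_{l,L}$ and every $y^0\ne x^*$, method (16), (17) satisfies*

$$V(f,y^0)\le C\,\frac{\sqrt R}\gamma .$$

**Proof of Theorem 3.** **(1) Window sums.** Set $g^k=m_j^k=0$ for $k<0$, and let $\|\cdot\|$ be the norm of $\ell^2(\mathbb Z;\mathbb R^d)$. Put $\mu_j=\|m_j\|$ and $e_j=R^j\mu_j^2$, with $\mu_{n+1}=e_{n+1}=0$. By (19) and (20),

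$$\sum_{j=0}^ne_j\le\frac{8f_0}\gamma.\tag{21}$$

For a sequence $v$, let $(W_tv)^k=v^k+\dots+v^{k+t-1}$. For all $0\le i,j\le n$ and $1\le t\le\tau_j$,

$$\|W_tm_i\|\le\|W_tg\|\le3\tau_j\mu_j,\qquad\|m_i^{\cdot+t}-m_i\|\le\frac{6\tau_j\mu_j}{\tau_i}.\tag{22}$$

The first inequality holds because $m_i$ is the convolution of $g$ with a probability sequence. The second follows by summing $g^k=m_j^k+(\tau_j-1)(m_j^k-m_j^{k-1})$ over a window. The third follows by summing $m_i^k-m_i^{k-1}=(g^k-m_i^{k-1})/\tau_i$ and applying the first two.

**(2) Comparison of neighboring time scales.** Define

$$P_j=\frac1{\tau_j}\sum_{k\ge0}(f_{k+\tau_j}-f_k)_+,\qquad v_j=-\frac1{\tau_j}\sum_{i=0}^nh_iW_{\tau_j}m_i,$$

with $P_{n+1}=0$ and $v_{n+1}=0$. For $k\ge0$, we have $v_j^k=(y^{k+\tau_j}-y^k)/\tau_j$. Since $P_0$ is the sum of all one-step increases of $f$,

$$V(f,y^0)\le1+2P_0/f_0 .$$

For $p,p'\ge0$, put $[p,p']=\langle g^{p'}-g^p,y^{p'}-y^p\rangle\ge0$, and let $B_t=\sum_{k\ge0}[k,k+t]$.

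Fix $j<n$ and write $\tau=\tau_j$, $\tau'=\tau_{j+1}$. For $0\le k\le p<k+\tau$, split the differences below at the index $p$ and apply the gradient inequality for convex functions to each part. This gives

$$f_{k+\tau}-f_k\le\langle g^p,y^{k+\tau}-y^k\rangle+[p,k+\tau],$$

$$\langle g^p,y^{k+\tau'}-y^k\rangle\le f_{k+\tau'}-f_k+[k,p].$$

Since $\tau'\ge\tau$, it follows that

$$\frac{f_{k+\tau}-f_k}\tau\le\frac{f_{k+\tau'}-f_k}{\tau'}+\langle g^p,v_j^k-v_{j+1}^k\rangle+\frac{[p,k+\tau]+[k,p]}\tau .$$

Average over $p$, take positive parts, and sum over $k$. The Cauchy–Schwarz inequality and (22) yield

$$P_j\le P_{j+1}+3\mu_j\|v_j-v_{j+1}\|+\frac2{\tau_j^2}\sum_{t=1}^{\tau_j}B_t.\tag{23}$$

For $j=n$, the same estimate follows from the first convexity inequality alone.

**(3) The velocity term.** Let $j<n$. By (22) and (19), the terms with $i\le j$ contribute at most $6R^j(\mu_j+\mu_{j+1})$ to $\|v_j-v_{j+1}\|$.

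For $i>j$, the sequence $W_\tau m_i/\tau-W_{\tau'}m_i/\tau'$ is an average of differences $m_i^{\cdot+t}-m_i^{\cdot+t'}$ with $|t-t'|\le\tau'$. Its norm is therefore at most $6\tau'\mu_{j+1}/\tau_i$. By (19), these terms contribute at most $12R^{j+1}\mu_{j+1}$. Since $R\ge2$,

$$3\mu_j\|v_j-v_{j+1}\|\le18e_j+45\sqrt R\,\sqrt{e_je_{j+1}}.\tag{24}$$

This also holds for $j=n$, because $\|v_n\|\le6R^n\mu_n$.

**(4) The convexity term.** Fix $i$ and $t$, and put $M^k=(W_tm_i)^k$ and $u^k=M^{k+1}-M^k=m_i^{k+t}-m_i^k$. The $i$-th momentum contributes $-h_iM^k$ to $y^{k+t}-y^k$, while

$$g^{k+t}-g^k=u^k+(\tau_i-1)(u^k-u^{k-1}).$$

All these sequences are square summable. Summation by parts gives

$$-\sum_{k\ge0}\langle u^k,M^k\rangle=\tfrac12|M^0|^2+\tfrac12\sum_{k\ge0}|u^k|^2,\qquad-\sum_{k\ge0}\langle u^k-u^{k-1},M^k\rangle=\langle u^{-1},M^0\rangle+\sum_{k\ge0}|u^k|^2 .$$

With $A_{i,t}=m_i^0+\dots+m_i^{t-1}$, we obtain the identity

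$$B_t=\sum_{i=0}^nh_i\Big[\big(\tau_i-\tfrac12\big)\sum_{k\ge0}|m_i^{k+t}-m_i^k|^2+\tfrac12|A_{i,t}|^2+(\tau_i-1)\langle m_i^{t-1},A_{i,t}\rangle\Big].$$

Let $\tau=\tau_j$ and $U_i=\max_{1\le t\le\tau}\|m_i^{\cdot+t}-m_i\|^2$. Taking $t=\tau$ and keeping only negative indices shows that $\sum_{k=0}^{\tau-1}|m_i^k|^2\le U_i$. Hence $|A_{i,t}|^2\le\tau U_i$ for $t\le\tau$, and

$$\sum_{t=1}^\tau\langle m_i^{t-1},A_{i,t}\rangle=\tfrac12|A_{i,\tau}|^2+\tfrac12\sum_{k=0}^{\tau-1}|m_i^k|^2\le\tau U_i .$$

Therefore

$$\sum_{t=1}^\tau B_t\le\sum_{i=0}^nh_i\Big[2\tau\tau_iU_i+\tfrac12\sum_{t=1}^\tau|A_{i,t}|^2\Big].$$

For $i\ge j$, we use $\sum_t|A_{i,t}|^2\le\tau\tau_iU_i$ and $U_i\le36\tau^2\mu_j^2/\tau_i^2$. The bracket is then at most $90\tau^3\mu_j^2/\tau_i$.

For $i<j$, we use $U_i\le4\mu_i^2$. Also $A_{i,t}=(W_\tau m_i)^{t-\tau}$, so (22) gives $\sum_t|A_{i,t}|^2\le9\tau^2\mu_j^2$.

Combining the two cases with (19), we get

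$$\frac1{\tau_j^2}\sum_{t=1}^{\tau_j}B_t\le189e_j+16\sum_{i<j}2^{i-j}e_i.\tag{25}$$

**(5) Summation.** Apply (23) for $j=n,\dots,0$ and insert (24) and (25). This gives

$$P_0\le(428+45\sqrt R)\sum_{j=0}^ne_j,$$

and (21) completes the proof. □

**Remark 1.** The proofs of (20) and Theorem 3 do not use strong convexity. The variation bound therefore holds for every convex function that has an $L$-Lipschitz gradient and a minimizer, provided that $f(y^0)>f^*$.

### 2.4. Optimal Parameters

**Theorem 4.** *Let $1\le n\le\infty$, $100\sqrt\kappa\le N\le\kappa$ and $\rho=(N-1)/(N+1)$. There is a method (16) with memory at most $n$ such that, for all $f\in\mathcal F^{1,1}_{l,L}$ and $y^0\ne x^*$,*

$$f(y^k)-f^*\le N\rho^{2k}\big(f(y^0)-f^*\big),\qquad V(f,y^0)\le C\Phi_n .$$

*Consequently, let $V_n^*$ be the infimum of $\sup_{f,y^0}V(f,y^0)$ over all methods (3) with memory at most $n$ and rate $\rho$ on $\mathcal F^{1,1}_{l,L}$. Then*

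$$c\,\Phi_n\le V_n^*\le C\,\Phi_n .$$

**Proof of Theorem 4.** **(1) Choice of parameters.** Let $j$ attain the minimum in (5), and put $p=\min\{j,\lfloor\log_2(40S)\rfloor\}$. Use (16), (17) with $p$ in place of $n$ and with

$$R=(40S)^{1/p}\ge2,\qquad\nu=\Big(\frac{N^2}{4800\kappa}\Big)^{1/p}>1 .$$

Then $T=N/10+N/10=N/5$. Since $N\ge100$, we have $2(T+1)\le N$ and $T/(T+1)\le\rho^2$. Theorem 2 gives the first inequality. By strong convexity, the method has rate $\rho$.

**(2) Variation.** Since $D\ge\ln40000$, we have $p\ln\nu=D-\ln19200\ge D/15$. Hence

$$\frac1\gamma=1+\frac1{\nu-1}\le1+\frac{15p}D\le15\Big(1+\frac jD\Big).$$

If $p=j$, then $\sqrt R\le\sqrt{40}\,S^{1/(2j)}$. If $p<j$, then $R\le4$, and the same bound holds. Theorem 3 now gives $V(f,y^0)\le C\Phi_n$. The lower bound on $V_n^*$ is Theorem 1. □

## 3. Special Cases and Discussion

### 3.1. Two-Step Method

The experiments in [12] record $f(x^k)$ rather than $f(y^k)$. For method (2), both sequences obey the same bounds.

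**Corollary 1.** *Consider method (2) with $h>0$, $\beta_1\in[0,1)$, $\beta_2\ge0$ and $x^{-1}=x^0$. Let $\sqrt\kappa\le N\le\kappa$ and $\rho=(N-1)/(N+1)$.*

*(a) If $x^k$ converges with rate $\rho$ on all $f_\lambda$, $\lambda\in[l,L]$, then each of the sequences $x^k$ and $y^k$ has worst-case variation at least $c\sqrt{\kappa/N}$ on these functions.*

*(b) If $N\ge100\sqrt\kappa$, there are parameters for which both sequences have rate $\rho$ and variation at most $C\sqrt{\kappa/N}$ on all of $\mathcal F^{1,1}_{l,L}$.*

**Proof of Corollary 1.** For $y^k$, the claims follow from Theorems 1 and 4 with $n=1$, using the identification of the methods in step (2) below. It remains to treat $x^k$.

**(1) Lower bound.** Repeat the proof of Theorem 1 with $V$ denoting the worst-case variation of $x^k$. The increments satisfy

$$(1+\beta_2)(x^{k+1}-x^k)=(y^{k+1}-y^k)+\beta_2(x^k-x^{k-1}).$$

After scaling by the factor in the definition of $\eta_k$, the increments of $x^k$ are therefore also at most $2\sqrt r$ in modulus. The block estimate applies to their generating series. The series (9) equals this series multiplied by $1+\beta_2(1-w)$, and this factor has modulus at most $3$ when $(1+\beta_2)|s|\le1$.

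Under this restriction, (10) holds with its last two terms tripled. Divide $\varepsilon$ and $r_0$ by $9$, and replace $s^{1/2}$ by $((1+\beta_2)s)^{1/2}$ in step (3) of that proof. We obtain (11), with a smaller $c_1$, under the additional condition $(1+\beta_2)s\le c_1$.

In step (4), we may take $-b_1,-b_2$ to be the roots of

$$(1+s)^2(1-\beta_1w)\Psi_L=hL+2(1-\beta_1+hL\beta_2)s+\big(2(1+\beta_1)-hL(1+2\beta_2)\big)s^2 .$$

Then $1/b_1+1/b_2\ge2\beta_2$, so $\beta_2|b_2|\le1$. If $z_-\le z_+$, then $s_+\le\min\{1,|b_2|\}/M$, and hence $(1+\beta_2)s_+\le2/M\le c_1$. The additional condition holds on $[s_-,s_+]$, and step (5) gives a contradiction as before. Thus $z_->z_+$. This means $S<16M^2$, so $V\ge c\sqrt S$.

**(2) Upper bound.** For $n=1$, method (16) coincides with (2) for

$$\beta_1=q_1,\qquad h=\frac{h_0+h_1}{\tau_1},\qquad\beta_2=\frac{h_0q_1}h>0,$$

and $x^{k+1}-x^k=-(h_0+h_1)m_1^k$. Take the parameters of Theorem 4 and normalize as in Section 2.2. The decay of $E_k$ shows that $m_1^k$, and hence $x^k$, has rate $\rho$.

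The point $y^k$ lies beyond $x^k$ on the ray from $x^{k-1}$ through $x^k$. Convexity gives $f(x^k)-f(x^{k-1})\le\langle g^k,x^k-x^{k-1}\rangle$. By (19) and (21), the sum of all increases of $f(x^k)$ is at most

$$(h_0+h_1)\mu_0\mu_1\le\sqrt R\,(e_0+e_1)\le8\sqrt R\,f_0/\gamma .$$

Here $R=40S$ and $\gamma\ge1/2$, which proves the claim. □

**Remark 2.** The equation $\ddot x+(\gamma_1+\lambda\gamma_2)\dot x+\lambda x=0$ of [12] gives an informal explanation. Its damping ratio is smallest at $\lambda=\gamma_1/\gamma_2$, where it equals $\sqrt{\gamma_1\gamma_2}$. For $L=1$ and Nesterov-type tuning, $\gamma_1$ has order $\kappa^{-1/2}$ and $\gamma_2$ has order one. The smallest ratio then has order $\kappa^{-1/4}$ and occurs well inside the spectrum. In contrast, the worst spectral radius occurs at an endpoint [12, Theorem 2].

### 3.2. Accelerated Rate

Let $N=100\sqrt\kappa$ and $\kappa\ge10^4$. Then $D$ is constant, and $\Phi_n$ has the order of $\min_{j\le n}j\kappa^{1/(4j)}$. The function $j\kappa^{1/(4j)}$ decreases up to $j=\frac14\ln\kappa$, increases afterwards, and has order $\ln\kappa$ on $[\frac14\ln\kappa,\ln\kappa]$. Theorem 4 gives the following orders.

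| Memory | Least worst-case variation |
|---|---|
| $n=1$, attained by method (2) | $\kappa^{1/4}$ |
| $n=2$ | $\kappa^{1/8}$ |
| $1\le n\le\ln\kappa$ | $n\,\kappa^{1/(4n)}$ |
| $\ln\kappa\le n\le\infty$ | $\ln\kappa$ |

Thus one more stored vector reduces the optimal variation of the two-step method to the order of its square root. Memory beyond order $\ln\kappa$ improves only the constant.

### 3.3. Bounded Variation

Suppose that a method satisfies the assumptions of Theorem 1 and has variation at most $V$ on the functions $f_\lambda$. If its memory is at most $n<\infty$, then $\Phi_n\ge S^{1/(2n)}$ gives

$$N\ge\frac{\kappa}{(CV)^{2n}} .$$

With fixed memory, bounded variation therefore allows only a constant-factor gain over gradient descent.

For arbitrary memory, (12) and the identity $2\ln S=\ln(4\kappa)-D$ give

$$N\ge\tfrac12\,\kappa^{1/2+c/V}.$$

The dependence of the exponent on $V$ is sharp up to a constant. Indeed, for fixed $\varepsilon\in(0,1/2)$ and large $\kappa$, Theorem 4 with $n=\lceil\ln\kappa\rceil$ attains $N=\kappa^{1/2+\varepsilon}$ with variation at most $C/\varepsilon$.

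## 4. Conclusions

This paper quantifies the damping effect described in [12] for stationary methods started at rest. The results are as follows:

1. For $100\sqrt\kappa\le N\le\kappa$, the least worst-case variation at rate $(N-1)/(N+1)$ and memory $n$ equals $\Phi_n$ up to absolute constants. Its order is the same on one-dimensional quadratics as on all of $\mathcal F^{1,1}_{l,L}$.
2. In the same range, the optimal variation of the two-step method has order $\sqrt{\kappa/N}$, for both of its sequences.
3. At $N=100\sqrt\kappa$, further momenta reduce the optimal variation from order $\kappa^{1/4}$ to order $\ln\kappa$, and no stationary method reduces it further.

The following questions are not settled here:

1. The constants are large and have not been optimized. For $\sqrt\kappa\le N<100\sqrt\kappa$, only the lower bound is proved.
2. The lower bound does not cover time-dependent or adaptive coefficients, including restarts. Apart from the sequence $x^k$ of method (2), it also does not cover output sequences obtained by post-processing the points $y^k$.
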